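\documentclass[letterpaper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\mathsf{o}}
\newcommand{\tP}{\mathsf{p}}
\newcommand{\tV}{\mathsf{v}}

\begin{document}
\title{Every Connected Finite Polyhedron Is a Component\\ of the Equilibria of a Chinese Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Chinese auction, each player divides a budget of tickets among several baskets, and one ticket drawn from each basket decides who receives the corresponding item. Br\^anzei, Forero, Larson, and Miltersen proved that with given continuous budgets a pure Nash equilibrium exists if all valuations are strictly positive, or if the auctioneer adds a ticket to every basket. We show that neither theorem can be strengthened to give finitely many equilibria, or convex or contractible components of equilibria. For auctions with strictly positive valuations, a space is homeomorphic to a connected component of some equilibrium set if and only if it is a connected finite polyhedron. This holds both with and without the auctioneer's tickets, and the examples have integer data. In these auctions equilibrium best responses are unique and no two equilibria give the same payoffs, so the continua do not come from indifference. The examples use a very large number of players and specially chosen budgets, and they may have components other than the prescribed one.
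\end{abstract}

\section{Introduction}

A Chinese auction is a collection of raffles that compete for the same tickets. Every item has its own basket, the players decide how to spread their tickets, and a player wins an item with probability equal to her fraction of the tickets in its basket. With divisible tickets and fixed budgets, the game is also known as the lottery Blotto game, and as the trading post game with linear utilities. In this paper we ask what its set of pure Nash equilibria can look like.

In several related settings the answer is simple. When tickets are bought at a constant price and there is no budget, the game splits into one lottery contest per item, and Fang \cite{Fang} shows that such a contest has a unique equilibrium. Friedman \cite{Friedman} solves the budgeted game for two players with common valuations. Xu, Zenou, and Zhou \cite{XZZ} study networks of contests in which the contestants agree on the value of each prize, and prove that the equilibria form a convex set. Asymmetric valuations allow more. Feldman, Lai, and Zhang \cite{FLZ} prove existence when every item is wanted by at least two players, and give a game with two players, two items, and three equilibria. Kim, Kim, and Kim \cite{KKK} describe the equilibria of two-player games as the zeros of a function of one variable. If some valuations are zero, a continuum of equilibria can arise for a trivial reason: a player who faces no competition on the items she wants is indifferent about how she splits her budget. We know of no earlier example with strictly positive valuations and infinitely many equilibria.

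For mixed equilibria of finite games there are universality theorems. Datta \cite{Datta} realizes every real algebraic variety as a set of totally mixed equilibria. Balkenborg and Vermeulen \cite{BV} realize every compact connected semialgebraic set as a component of equilibria, up to homeomorphism, and our main statement is modelled on theirs. We also borrow the standard device of encoding a polynomial by a straight-line program, which Shimizu \cite{Shimizu} and Huang, Liu, and Yan \cite{HLY} have recently used, in the form of arithmetic circuits, to prove FIXP-hardness for equilibria of auctions with constrained bidders. The gadgets of these papers are not available in a lottery, where a player who responds to the contents of a basket also changes them.

The work closest to ours is by Br\^anzei, Forero, Larson, and Miltersen \cite{BFLM}. For given continuous budgets they find an equilibrium in closed form when valuations are symmetric (their Theorem 1). For asymmetric valuations they prove existence when the auctioneer puts a ticket in every basket (Theorem 3) and when all valuations are strictly positive (Theorem 5). We determine how far the last two results can be improved as regards the topology of a component of equilibria. With strictly positive valuations every component is a finite polyhedron, and we prove that every connected finite polyhedron occurs, with or without the auctioneer's tickets. Thus a component can be a circle, a Klein bottle, or any finite connected graph, and the payoffs differ between any two of its points. Moreover, for every real algebraic number there is an auction with integer data and an isolated equilibrium from which that number can be computed by field operations.

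The main difficulty is to produce even one curve of equilibria. Along such a curve each item contributes a function to the spending of each bidder. These functions enter with positive coefficients, and they must add up to a constant for every player at once. We use rational functions with nonreal poles, so that positive combinations can cancel at the poles, and we choose the functions so that finitely many players suffice.

The result has three limitations. The number of players depends on the polyhedron and is very large. We prescribe one component and do not control the others. Finally, the budgets are necessarily special, since for fixed positive valuations almost all budgets give finitely many equilibria (Proposition \ref{prop:necessary}).

\section{The Model}

There is a set $N$ of at least two players and a set $M$ of items. Player $a$ has a budget $w_a>0$ and a valuation $v_{a,j}$ for item $j$. She chooses bids $x_{a,j}\ge0$ with $\sum_j x_{a,j}=w_a$. The auctioneer places a ticket of weight $\Delta_j\geq 0$ in basket $j$ and keeps the item if this ticket is drawn.

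\begin{definition}
The \emph{price} of item $j$ is $X_j=\Delta_j+\sum_a x_{a,j}$, and the utility of player $a$ is
\[
u_a(x)=\sum_{j:\,X_j>0} v_{a,j}\,\frac{x_{a,j}}{X_j}.
\]
The auction is \emph{positive} if all valuations are strictly positive and the weights $\Delta_j$ are either all zero or all strictly positive.
\end{definition}

An \emph{equilibrium} is a profile of bids at which no player can raise her utility by changing her own bids. A \emph{finite polyhedron} is the geometric realization of a nonempty finite simplicial complex. We write $t^+=\max(t,0)$.

Section \ref{sec:sets} collects the properties shared by the equilibrium sets of all positive auctions. Section \ref{sec:with} contains the construction, for auctions with auctioneer tickets. In Section \ref{sec:without} we remove these tickets and deduce the characterization. An algebraic lemma is proved in the Appendix.

\section{Equilibrium Sets}\label{sec:sets}

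We begin with the usual first-order conditions (see \cite{FLZ}). Given \emph{multipliers} $\lambda\in(0,\infty)^N$, define $X_j(\lambda)>0$ and $x_{a,j}(\lambda)$ by
\begin{equation}\label{eq:price}
\frac{\Delta_j}{X_j}+\sum_a\Big(1-\frac{\lambda_aX_j}{v_{a,j}}\Big)^+=1,
\qquad
x_{a,j}=X_j\Big(1-\frac{\lambda_aX_j}{v_{a,j}}\Big)^+ .
\end{equation}
The left side of the first equation exceeds $1$ for small $X_j$, tends to $0$ for large $X_j$, and is strictly decreasing while positive. So the solution is unique, and it is continuous in $\lambda$.

\begin{lemma}\label{lem:mult}
In a positive auction, $\lambda\mapsto x(\lambda)$ is a homeomorphism from the set $\{\lambda:\sum_jx_{a,j}(\lambda)=w_a\text{ for all }a\}$ onto the set of equilibria. At an equilibrium every best response is unique. The bid $x_{a,j}(\lambda)$ is nonincreasing in $\lambda_a$, and strictly decreasing while positive.
\end{lemma}
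\begin{proof}
In an equilibrium $X_j>x_{a,j}$ for all $a,j$. This is clear if $\Delta_j>0$. Otherwise, suppose that no player other than $a$ bids on $j$. If $x_{a,j}=0$, then $a$ gains by moving a small amount to $j$. If $x_{a,j}>0$, she gains by moving half of it to an item on which another player bids.

Whenever $X_j>x_{a,j}$ for all $j$, the utility of $a$ is smooth and strictly concave in her own bids. She is then best responding exactly when
\begin{equation}\label{eq:foc}
\lambda_a:=\max_j\, v_{a,j}\,\frac{X_j-x_{a,j}}{X_j^2}
\end{equation}
is attained at every item on which she bids. This is equivalent to the formula for $x_{a,j}$ in \eqref{eq:price}. Conversely, that formula gives $x_{a,j}<X_j$. The inverse map \eqref{eq:foc} is continuous.

If $x_{a,j}>0$, raising $\lambda_a$ lowers $X_j$. This raises the total winning probability of the other players and the auctioneer, so it lowers that of $a$. Hence it lowers $x_{a,j}$. If $x_{a,j}=0$, raising $\lambda_a$ changes nothing in basket $j$.
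\end{proof}

We use the following two facts from real algebraic geometry \cite[Chapters 2 and 9]{BCR}.

\begin{theorem}\label{thm:semialg}
Every nonempty compact semialgebraic set is homeomorphic to a finite polyhedron. A semialgebraic map from an open subset of $\R^k$ to $\R^k$ has finite fibers over almost all points.
\end{theorem}

\begin{proposition}\label{prop:necessary}
In a positive auction, every connected component of the set of equilibria is homeomorphic to a finite polyhedron, and distinct equilibria have distinct payoff vectors. For fixed valuations and auctioneer tickets, almost all budget vectors give finitely many equilibria.
\end{proposition}
\begin{proof}
Let $W$ be the total weight of all budgets and auctioneer tickets. At an equilibrium, \eqref{eq:foc} gives
\[
\frac{W-w_a}{|M|\,W^2}\,\min_jv_{a,j}\ \le\ \lambda_a\ \le\ \frac1{w_a}\sum_jv_{a,j}.
\]
So the set of multipliers in Lemma \ref{lem:mult} is compact. It is a fiber of the semialgebraic map $\lambda\mapsto(\sum_jx_{a,j}(\lambda))_a$, and Theorem \ref{thm:semialg} gives the first and last claims.

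Now take equilibria with multipliers $\lambda\neq\lambda'$. Exchanging them if necessary, we may assume that $t=\max_a\lambda'_a/\lambda_a>1$. Let $a$ attain the maximum. By \eqref{eq:price}, $X_j'\ge X_j/t$ for all $j$, so $a$ wins no item with higher probability under $\lambda'$ than under $\lambda$. If all her winning probabilities were unchanged, then $X_j'=X_j/t$ wherever she bids, and she would spend only $w_a/t$. Hence her utility is strictly lower under $\lambda'$.
\end{proof}

\section{Auctions with Auctioneer Tickets}\label{sec:with}

In this section we construct auctions with prescribed equilibria. We first pass from players to types of players, then build a curve of equilibria, and finally cut a prescribed set out of a product of such curves.

\subsection{Networks}

Let $I$ be a finite set of \emph{types}. In $\R^I$ we write $e_i$ for the unit vectors, $\one$ for the all-ones vector, and $|c|=\sum_ic_i$. From now on $\lambda\in\R^I$ is close to $\one$.

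\begin{definition}
A \emph{pattern} is a pair $b=(n,c)$ with $0\ne n\in\mathbb{Z}_{\ge0}^I$ and $c\in\Q^I$, such that $0<c_i<n_i$ when $n_i>0$, $c_i=0$ otherwise, and $\delta:=1-|n|+|c|>0$. The \emph{share} of type $i$ is $n_i-c_i$. The \emph{price} $\pi_b(\lambda)$ is the positive root of
\begin{equation}\label{eq:pattern}
\langle c,\lambda\rangle\,\pi^2=(|n|-1)\,\pi+\delta,
\end{equation}
and the \emph{spending vector} is given by $S_b(\lambda)_i=n_i\pi_b-c_i\lambda_i\pi_b^2$. A \emph{network} is a finite combination of spending vectors with positive rational weights.
\end{definition}

A pattern at scale $\mu>0$ describes an item with an auctioneer ticket $\mu\delta$ and, for each $i$, with $n_i$ participants of type $i$ who value it at $\mu n_i/c_i$. By \eqref{eq:price}, its price is $\mu\pi_b$ and the participants of type $i$ spend $\mu S_b(\lambda)_i$ in total. The function $\pi_b$ is analytic, with
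\begin{equation}\label{eq:grad}
\pi_b(\one)=1,\qquad \nabla\pi_b(\one)=-\frac{c}{|c|+\delta}.
\end{equation}
The coordinatewise sum of two patterns is a pattern if their total shares add up to less than $1$. We call $b$ \emph{$i$-heavy} if the share of type $i$ exceeds $1/2$.

\begin{lemma}\label{lem:double}
If $b=(n,c)$ is $i$-heavy, then its \emph{double} $\bar b=(2n-e_i,2c)$ is a pattern with the same price function, and $2S_b-S_{\bar b}=\pi_b\,e_i$.
\end{lemma}
\begin{proof}
We have $2c_i<2n_i-1$. Passing to $\bar b$ doubles each of $c$, $|n|-1$ and $\delta$, so \eqref{eq:pattern} is unchanged. The identity follows from the definition of $S_b$.
\end{proof}

Inequalities will come from one further kind of item. A \emph{gate} on distinct types $\tO,\tP$ is the pattern $b=(e_\tO,e_\tO/2)$ together with one extra participant of type $\tP$, whose valuation equals the scale. Since $\pi_b=\lambda_\tO^{-1/2}$, she bids exactly when $\iota(\lambda):=1-\lambda_\tP\lambda_\tO^{-1/2}>0$. In that case the price at scale $1$ solves $(\lambda_\tO/2+\lambda_\tP)\pi^2=\pi+1/2$. The resulting analytic formula for the spending agrees with $S_b$ on the smooth hypersurface $\iota=0$. So the spending vector of the gate is
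\begin{equation}\label{eq:gate}
S_b(\lambda)+\iota(\lambda)^+\,\omega(\lambda),
\end{equation}
where $\omega$ is analytic and supported on $\{\tO,\tP\}$. Her bid $\pi(1-\lambda_\tP\pi)$ has derivative $-1/2$ with respect to $\lambda_\tP$ at $\one$, and $\iota$ has derivative $-1$. Hence $\omega_\tP(\one)=1/2$.

\begin{lemma}\label{lem:realize}
Let $B$ be a network in which every type occurs, plus positive rational multiples of the spending vectors of some gates. There is an open neighborhood $U$ of $\one$ with the following property. For every $w\in\Q^I_{>0}$ there is an auction with positive rational valuations, budgets and auctioneer tickets, in which an open subset of the equilibria is homeomorphic to $\{\lambda\in U:B(\lambda)=w\}$. In these equilibria, each player of type $i$ has multiplier $\lambda_i$, and every item receives a bid.
\end{lemma}
\begin{proof}
Create $K$ players of each type $i$, each with budget $w_i$, where $K\geq2$ is at least every $n_i$ that occurs. Consider a pattern or gate of weight $\mu_b$, and let $K_b$ be the number of ways to choose its participants. Create one item for each choice, at scale $\mu=K\mu_b/K_b$. All other players value this item at $\mu/2$. Restrict all multipliers to a small open cube around $1$. Then the price is close to $\mu$, the other players do not bid, and all participants bid, except possibly the extra participant of a gate.

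Suppose that $a,a'$ have the same type and $\lambda_a>\lambda_{a'}$. Exchanging $a$ and $a'$ induces a permutation $j\mapsto j'$ of the items. We claim that $x_{a,j}\le x_{a',j'}$, with strict inequality if $x_{a,j}>0$. This is clear if $a$ does not participate in $j$. If both participate, then $j'=j$ and the claim follows from \eqref{eq:price}. If only $a$ participates, then $j'$ differs from $j$ only in the multiplier of one participant, and Lemma \ref{lem:mult} applies. So $a$ spends less than $a'$, which is impossible at an equilibrium.

Hence at every equilibrium in the cube the multipliers depend only on the type. For such multipliers each player of type $i$ spends $B_i(\lambda)$, by symmetry, and Lemma \ref{lem:mult} completes the proof.
\end{proof}

\subsection{A Curve of Equilibria}

We work with rational functions of one variable $\theta$ that have rational coefficients and no pole at $0$. Spans and cones are taken over $\Q$, and each finite-dimensional space carries a fixed norm. A function is \emph{normalized} if its value at $0$ is $1$. The following lemma, proved in the Appendix, supplies the functions that will serve as prices.

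\begin{lemma}\label{lem:functions}
There are a finite index set $P$, finite sets of normalized functions $\cX_0\subseteq\cX$ and $\cY_\ell$ $(\ell\in P)$, a rational probability distribution with full support on each $\cY_\ell$, with expectation $\E_\ell$, and finite-dimensional spaces $\Lambda_\ell\subseteq\Lambda$ and $G\subseteq G_\ell\subseteq F$, such that:
\begin{enumerate}[(a)]
\item $1\in\cX_0$. The functions $1/X$ and $1/X^2$ lie in $\Lambda$ for $X\in\cX$, and those with $X\in\cX_0$ span $\Lambda$. The functions $1/Y$ and $1/Y^2$ lie in $\Lambda_\ell$ for $Y\in\cY_\ell$.
\item $G=\mathrm{cone}(\cX)+\Q$, $\ G_\ell=\mathrm{cone}(\cX\cup\cY_\ell)+\Q$, and $\bigcup_\ell\cY_\ell$ spans $F$.
\item $X^2\Lambda\subseteq F$ for $X\in\cX$, and $Y^2\Lambda_\ell\subseteq G_\ell$ for $Y\in\cY_\ell$.
\item $\E_\ell[Y]\in G$ and $\E_\ell[Y^2]\,\Lambda\subseteq G$.
\item Let $\varphi$ be a linear functional on $\Lambda$. Suppose that $\varphi(1/X^2)=2\varphi(1/X)$ for all $X\in\cX_0$, and that $\sum_{X\in\cX_0}\alpha_X\varphi(1/X)=0$ whenever $\sum_{X\in\cX_0}\alpha_XX$ is constant. Then $\varphi$ is a multiple of $f\mapsto f'(0)$.
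\item There is a function $y$ with $y(0)=0$ and $y'(0)\ne0$ such that $1+y$ and $1/(1+y)$ lie in $\Lambda$.
\end{enumerate}
\end{lemma}

Each type $i$ will carry a normalized function $\gamma_i\in\Lambda$, which is its multiplier along the curve $\gamma(\theta)=(\gamma_i(\theta))_i$. Different types may carry the same function. For a normalized $X$ and $L=1/X$, equation \eqref{eq:pattern} shows that a pattern has price $X$ along $\gamma$ exactly when
\begin{equation}\label{eq:along}
\sum_ic_i(\gamma_i-L)=\delta\,(L^2-L).
\end{equation}

Let $\Lambda'$ be $\Lambda$ or one of the $\Lambda_\ell$, and suppose that $L,L^2\in\Lambda'$. Fix a basis $h_1,\dots,h_s$ of the functions in $\Lambda'$ that vanish at $0$. For rational $0<q<1/(2s)$, the \emph{$q$-frame at $L$ in $\Lambda'$} consists of $4s$ types, with functions $L\pm qh_k$ and $L\pm q^3h_k$.

\begin{lemma}\label{lem:tune}
For every $g\in\Lambda'$ with $g(0)=0$, there is a pattern supported on this frame, with total share $q$ and $|n|=O(1+\|g\|/q^3)$, such that
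\[
\sum_ic_i(\gamma_i-L)=g\qquad\text{and}\qquad\sum_ic_i\|\gamma_i-L\|=O(\|g\|+q).
\]
The implied constants depend only on the basis and the norm.
\end{lemma}
\begin{proof}
Start with $n_i=1$ and $c_i=1-q/(4s)$ on every type of the frame. The total share is $q$ and the first sum is $0$. Write the coefficient $g_k$ of $h_k$ in $g$ as $m q^3+\eta$, with $m\in\mathbb{Z}$, $|m|q^3\le|g_k|$ and $|\eta|\le q^3$. Add $|m|$ to both $n_i$ and $c_i$ for the type $L+\mathrm{sign}(m)q^3h_k$. Add $\pm\eta/(2q)$ to $c_i$ for the types $L\pm qh_k$. This is allowed because $q^2/2<q/(4s)$. The total share is unchanged, the first sum gains $g_kh_k$, and these four types contribute at most $(|g_k|+4q)\|h_k\|$ to the second sum.
\end{proof}

Let $b=(n,c)$ be a pattern with $\delta>q$ and $\langle c,\gamma\rangle\in\Lambda'$. Add to it the pattern of Lemma \ref{lem:tune} for
\begin{equation}\label{eq:g}
g=(\delta-q)(L^2-L)-\sum_ic_i(\gamma_i-L).
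\end{equation}
By \eqref{eq:along} the sum has price $X=1/L$ along $\gamma$. We call this \emph{tuning $b$ to $X$}. Tuning lowers $\delta$ by $q$ and does not lower any share.

\begin{proposition}\label{prop:curve}
For every sufficiently small rational $q>0$ there is a finite set $I$ of types, with normalized functions $\gamma_i\in\Lambda$, such that:
\begin{enumerate}[(i)]
\item $I$ contains types $\tO,\tP,\tV$ with functions $1$, $1+y$, $1/(1+y)$, and the $q$-frame at $1/X$ in $\Lambda$ for every $X\in\cX$;
\item for every $f\in F^I$ there is a network $B$ such that $B(\gamma(\theta))-f(\theta)$ is constant.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a rational $0<q_0<\min\{1/6,1/(2\dim\Lambda)\}$ and one function $Y_\ell\in\cY_\ell$ for each $\ell$. In addition to the types in (i), let $I$ contain, for each $\ell\in P$:
\begin{itemize}
\item the $q_0$-frame at $1/Y_\ell$ in $\Lambda$;
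\item the $q_0$-frame at $1/Y$ in $\Lambda_\ell$ for each $Y\in\cY_\ell$, whose members we call \emph{$\ell$-types};
\item the $q$-frame at $1/Y$ in $\Lambda_\ell$ for each $Y\in\cY_\ell$.
\end{itemize}
All these types are distinct. The index set $I$ does not depend on $q$, and the $\gamma_i$ stay bounded as $q\to0$. Put $G(i)=G_\ell$ if $i$ is an $\ell$-type, and $G(i)=G$ otherwise. We build one network that can absorb any small error in $F^I$, and a second that cancels the first up to a small error.

\emph{The first network.} Fix $i\in I$ and $\ell\in P$. Tune the pattern $(e_i,e_i/3)$ to $Y_\ell$ with the $q_0$-frame in $\Lambda$, and call the result $(n,c)$ the \emph{core}. By \eqref{eq:pattern},
\[
\langle c,\gamma\rangle=(|n|-1)/Y_\ell+\delta/Y_\ell^2\in\Lambda_\ell,
\]
and $\delta=1/3-q_0>q_0$. So for each $Y\in\cY_\ell$ we can tune the core to $Y$ using only $\ell$-types. The resulting pattern $b$ is $i$-heavy. Give both $b$ and its double the probability of $Y$ as weight. Let $B^0$ be the sum over all $i$, $\ell$ and $Y$.

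Along $\gamma$ we have $S_b+S_{\bar b}=3S_b-Ye_i$. The core does not depend on $Y$, so after summing over $Y$ it contributes
\[
3\big(n_k\,\E_\ell[Y]-c_k\gamma_k\,\E_\ell[Y^2]\big)
\]
to type $k$. This lies in $G$ by Lemma \ref{lem:functions}(d), as does $\E_\ell[Y]$. The second tuning contributes only to $\ell$-types $k$, and it contributes combinations of $Y$ and $\gamma_kY^2$. These lie in $G_\ell$ by (b) and (c). Hence $B^0(\gamma)_k\in G(k)$ for every $k$. Since $q_0$ is fixed, $B^0(\gamma)$ is bounded independently of $q$.

By Lemma \ref{lem:double}, changing the weights of $b$ and $\bar b$ by $2t$ and $-t$ adds $tYe_i$ along $\gamma$. The functions $Y$ span $F$, and the original weights do not depend on $q$. So there is $\beta>0$, independent of $q$, such that for every $f\in F^I$ with $\|f\|\le\beta$, some positive weights on the same patterns give $B^0(\gamma)+f$.

\emph{The second network.} By (b) we can write
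\[
-B^0(\gamma)_i=\sum_X\alpha_{i,X}X+\text{constant},\qquad\alpha_{i,X}\ge0,
\]
where $X$ ranges over $\cX\cup\cY_\ell$ if $i$ is an $\ell$-type, and over $\cX$ otherwise. The coefficients can be taken bounded independently of $q$: fix such a representation for each vector of a basis and for its negative.

For each pair $(i,X)$ in these sums, tune $(e_i,2qe_i)$ to $X$ with the $q$-frame at $1/X$. The frame is in $\Lambda$ if $X\in\cX$. Otherwise it is in $\Lambda_\ell$, which then contains $\gamma_i$. Here $\delta=2q$, so $\|g\|=O(q)$ in \eqref{eq:g}. If $(n,c)$ is the part added by tuning, the spending vector along $\gamma$ is
\[
Xe_i-2q\,\gamma_iX^2e_i+\sum_k\Big((n_k-c_k)X-c_k(\gamma_k-1/X)X^2\Big)e_k .
\]
By (c) and Lemma \ref{lem:tune}, this differs from $Xe_i$ by an element of $F^I$ of norm $O(q)$. Giving these patterns the weights $\alpha_{i,X}$, we obtain a network equal along $\gamma$ to $-B^0(\gamma)$, plus a constant, plus an error in $F^I$ of norm $O(q)$.

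For small $q$ the error has norm at most $\beta/2$. Adding the first network, with adjusted weights, proves (ii) for $\|f\|\le\beta/2$. Scaling the weights proves it for all $f$.
\end{proof}

Every type occurs in this network, so the case $f=0$ and Lemma \ref{lem:realize} already give a positive auction with a continuum of equilibria.

\subsection{Prescribed Sets of Equilibria}

Fix an integer $d\geq1$, and apply Proposition \ref{prop:curve} with $q<1/(6d)$. Take $d$ disjoint copies of $I$, numbered $0,\dots,d-1$, and let $J$ be their union. Write $\tO_k,\tP_k,\tV_k$ for the named types of copy $k$, and put
\[
\Gamma(\theta_0,\dots,\theta_{d-1})=(\gamma(\theta_0),\dots,\gamma(\theta_{d-1}))\in\R^J .
\]
Since $y'(0)\ne0$, the image of a neighborhood of $0$ is a $d$-dimensional analytic manifold, also denoted $\Gamma$, with coordinates $y_k=y(\theta_k)$.

An \emph{equation for row $i$} is a rational linear combination of the constant $1$ and the prices of $i$-heavy patterns. By Lemma \ref{lem:double}, its product with $e_i$ is a constant vector plus a combination of spending vectors, with coefficients of either sign. We use two families of $i$-heavy patterns.

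\begin{enumerate}[(A)]
\item Let $i$ be in copy $k$ and let $X\in\cX_0$. Tune $(e_i,e_i/3)$ to $X$ with the $q$-frame of that copy, to get $b_{i,X}$. Obtain $b'_{i,X}$ from it by adding $1$ to both $n$ and $c$ at the two types $1/X\pm qh_1$. Both patterns have price $X(\theta_k)$ on $\Gamma$. They have the same $\delta$ and different values of $|c|$.
\item Let $i\in J$. Take one participant of every type in $J$, with share $2/3$ for $i$ and total share $1/6$ for the others. In each copy, add a pattern on the $q$-frame at $1$ so that $\sum_lc_l(\gamma_l-1)=0$ within that copy. Since $dq<1/6$, the result is a pattern $b_i=(n,c)$. It has full support, and price $1$ on $\Gamma$. For a small $\rho\in\Q^J$ with coordinate sum $0$, the pair $b_i+\rho:=(n,c+\rho)$ is also an $i$-heavy pattern.
\end{enumerate}
In (B), both prices are the same analytic function, with nonzero derivative, evaluated at $\langle c,\lambda\rangle$ and at $\langle c+\rho,\lambda\rangle$. Hence
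\begin{equation}\label{eq:linear}
\pi_{b_i}-\pi_{b_i+\rho}=\langle\rho,\lambda\rangle\cdot(\text{a nonvanishing analytic function}).
\end{equation}
After scaling, any rational linear form with coefficient sum $0$ can be placed in any row in this way.

\begin{lemma}\label{lem:cut}
There are equations $z_i$, one for each row $i\in J\setminus\{\tP_0,\dots,\tP_{d-1}\}$, that vanish on $\Gamma$ and have linearly independent gradients at $\one$. Each of them either has the form \eqref{eq:linear} or uses only patterns from (A).
\end{lemma}
\begin{proof}
We treat each copy separately. The functions $\gamma_l$ span $\Lambda$, since the frame at $1$ does. So the linear relations $\sum_l\rho_l\gamma_l=0$ form a space of dimension $|I|-\dim\Lambda$, and each has coefficient sum $0$. Place a basis of this space in distinct rows other than $\tP$, using \eqref{eq:linear}. The common kernel of these gradients consists of the vectors $\xi^\varphi=(\varphi(\gamma_l))_l$, where $\varphi$ is a linear functional on $\Lambda$.

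If $b$ has price $X=1/L$ along $\gamma$, then \eqref{eq:grad} and \eqref{eq:along} give
\[
\langle\nabla\pi_b(\one),\xi^\varphi\rangle=-\varphi(L)-\frac{\delta}{|c|+\delta}\,\varphi(L^2-2L).
\]
The fraction is different for $b_{i,X}$ and $b'_{i,X}$. So the difference of their prices vanishes along $\gamma$, and its derivative in direction $\xi^\varphi$ is a nonzero multiple of $\varphi(L^2-2L)$. Also, some affine combination $\hat\pi_{i,X}$ of the two prices equals $X$ along $\gamma$ and has derivative $-\varphi(L)$. Whenever $\sum\alpha_XX$ equals a constant $\alpha_0$, the equation $\sum\alpha_X\hat\pi_{i,X}-\alpha_0$ vanishes along $\gamma$ and has derivative $-\sum\alpha_X\varphi(1/X)$.

Up to nonzero factors, these linear forms in $\varphi$ do not depend on the row $i$. By Lemma \ref{lem:functions}(e) their common kernel has dimension at most one. Choose $\dim\Lambda-1$ independent forms among them, and place the corresponding equations in the remaining rows other than $\tP$.
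\end{proof}

By the implicit function theorem, the zero set of $z=(z_i)$ near $\one$ is $\Gamma$, and every analytic function that vanishes on $\Gamma$ is a combination of the $z_i$ with analytic coefficients. We can now prescribe the equilibria.

\begin{theorem}\label{thm:with}
Let $\Phi\in\Q[t_1,\dots,t_r]$, with $r\ge1$, and suppose that
\[
V=\{t\in\R^r:t\ge0,\ \Phi(t)=0\}
\]
is nonempty and compact. There is a Chinese auction with strictly positive integer valuations, budgets and auctioneer tickets whose set of equilibria has an open and closed subset $\cC$ homeomorphic to $V$. Each coordinate of the homeomorphism $\cC\to V$ is an affine function, with rational coefficients, of the multiplier of one player. Every item receives a bid in every equilibrium in $\cC$.
\end{theorem}
\begin{proof}
\emph{The program.} Let $m=\max(1,\deg\Phi)$. The polynomial
\[
y_{r+1}^2+\big(y_0^m\,\Phi(y_1/y_0,\dots,y_r/y_0)\big)^2
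\]
has no constant term. Products can be expressed through squares, so it is the output $y_{d-1}$ of a program that successively defines $y_{r+2},\dots,y_{d-1}$ by steps of two kinds. Either $y_k$ is a rational linear combination of earlier variables, or $y_k=-y_j^2$, where $y_j$ and $y_{j'}=-y_j$ are earlier variables. This determines $d$.

On $\Gamma$, each step is a linear equation in $\lambda$ with coefficient sum $0$. Indeed $y_k=\lambda_{\tP_k}-\lambda_{\tO_k}$, and when $y_{j'}=-y_j$,
\[
\lambda_{\tV_j}+\lambda_{\tV_{j'}}-2\lambda_{\tV_k}=\frac{2}{1-y_j^2}-\frac{2}{1+y_k}.
\]
Using \eqref{eq:linear}, place the step that defines $y_k$ in row $\tP_k$, and place the condition $y_{d-1}=0$ in row $\tP_{r+1}$. Let $H$ be the vector formed by these equations and the $z_i$. It occupies all rows except $\tP_0,\dots,\tP_r$.

By Lemma \ref{lem:functions}(a) and (f), some $X\in\cX_0$ has $X'(0)\ne0$. In row $\tP_0$ place the price $\sigma$ of $b_{\tP_0,X}$, which equals $X(\theta_0)$ on $\Gamma$. By Lemma \ref{lem:double}, there is a combination $B^\pm$ of spending vectors, with rational coefficients of either sign, such that
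\[
B^\pm=\text{constant}+EH+\sigma\, e_{\tP_0}.
\]
Here $E$ is the matrix that puts each component of $H$ in its row. Finally, take a gate on $\tO_k,\tP_k$ for $k=1,\dots,r$, with functions $\iota_k,\omega_k$ as in \eqref{eq:gate}. On $\Gamma$ we have $\iota_k=-y_k$.

\emph{Positive weights.} Call two analytic maps \emph{congruent} if their difference is $Z(\lambda)H(\lambda)$ for some analytic matrix $Z$. Maps that agree on $\Gamma$ are congruent. Call a map into $\R^J$ \emph{simple} if it is congruent to one whose restriction to $\Gamma$ has the form $(f_0(\theta_0),\dots,f_{d-1}(\theta_{d-1}))$ with all $f_k\in F^I$.

The patterns in (A) have simple spending vectors, by Lemma \ref{lem:functions}(c). For each pattern $b_i$ or $b_i+\rho$ that we used, the price is congruent to $1$, because $\pi_{b_i}=1$ on $\Gamma$ and \eqref{eq:linear} is a component of $H$. The spending of type $l$ is therefore congruent to an affine function of $\lambda_l$. Since $1\in\Lambda\subseteq F$ by (a) and (c), these spending vectors are simple too. The same holds for the doubles, by Lemma \ref{lem:double}, and for the patterns underlying the gates, whose spending is constant on $\Gamma$.

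Add up all these spending vectors, and apply Proposition \ref{prop:curve}(ii) in each copy to cancel the functions $f_k$. We obtain a network
\[
B^+=\text{constant}+Z(\lambda)H(\lambda)
\]
that contains each of these patterns with weight at least $1$. For large rational $\tau$, the map
\[
B=B^\pm+\tau\Big(B^++\sum_{k=1}^r\iota_k^+\omega_k\Big)
\]
is then a network plus $r$ gates of weight $\tau$. Every type occurs in it, because the $b_i$ have full support.

\emph{The solutions.} For small rational $\varepsilon$, the vector $w_\varepsilon=B(\one)+(X(\varepsilon)-1)e_{\tP_0}$ is positive and rational. We have
\[
B(\lambda)-w_\varepsilon=A_\tau(\lambda)\,\big(H,\ \sigma-X(\varepsilon),\ \tau\iota_1^+,\dots,\tau\iota_r^+\big)^{\!\top},
\]
where $A_\tau$ is the square matrix
\[
A_\tau=\big[\,E+\tau Z\ \big|\ e_{\tP_0}\ \big|\ \omega_1\ \cdots\ \omega_r\,\big].
\]
The determinant of $A_\tau(\one)$ is a polynomial in $\tau$. At $\tau=0$ it equals $\pm2^{-r}$, since the only nonzero entry in row $\tP_k$, for $1\le k\le r$, is the entry $1/2$ of $\omega_k$. Fix a large rational $\tau$ for which the determinant is nonzero.

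There is now an open neighborhood $U$ of $\one$, independent of $\varepsilon$ and inside the neighborhood of Lemma \ref{lem:realize}, on which $A_\tau$ is invertible. Taking $U$ small enough, the solutions of $B(\lambda)=w_\varepsilon$ in $U$ are exactly the points of $\Gamma\cap U$ at which
\[
\theta_0=\varepsilon,\qquad y_1,\dots,y_r\ge0,\qquad\text{all steps of the program hold},\qquad y_{d-1}=0.
\]
Choose the sign of $\varepsilon$ so that $\eta:=y(\varepsilon)>0$. The conditions say that $y_0=\eta$, that $(y_1,\dots,y_r)\in\eta V$, that $y_{r+1}=0$, and that the other variables take the values computed by the program. As $V$ is compact, all such points lie in $U$ when $\varepsilon$ is small. So $t_k=(\lambda_{\tP_k}-1)/\eta$ defines a homeomorphism from the set of solutions in $U$ onto $V$.

Lemma \ref{lem:realize} turns these solutions into an open subset $\cC$ of the equilibria of an auction. This subset is compact, hence also closed. To make the data integral, multiply all valuations by one integer, and all budgets and auctioneer tickets by another. This only rescales the bids and the multipliers by rational constants.
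\end{proof}

\section{Auctions without Auctioneer Tickets}\label{sec:without}

In this section we replace the auctioneer by ordinary players and draw the consequences.

\begin{theorem}\label{thm:without}
Theorem \ref{thm:with} also holds for auctions with strictly positive integer valuations and budgets and with $\Delta_j=0$ for all $j$.
\end{theorem}
\begin{proof}
Take the auction and the set $\cC$ of Theorem \ref{thm:with}. Replace each ticket $\Delta_j$ by a new player with budget $\Delta_j$, who values item $j$ at $1$ and every other item at a small rational $\zeta>0$. For a profile $x$ of the old game, let $\hat x$ be the profile in which each new player bids only on her own item.

Let $x\in\cC$. At $\hat x$, the new player for $j$ has marginal utility $(X_j-\Delta_j)/X_j^2$ on item $j$. This is bounded away from $0$, since $\cC$ is compact and every item receives a bid. Her marginal utility on another item $j'$ is at most $\zeta/\Delta_{j'}$, which is strictly smaller if $\zeta$ is small. So $\hat x$ is an equilibrium, and the old players keep their multipliers.

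These strict inequalities persist in a neighborhood of $\{\hat x:x\in\cC\}$. Every equilibrium in that neighborhood therefore has the form $\hat x$, where $x$ is an equilibrium of the old game close to $\cC$. If the neighborhood is small enough, then $x\in\cC$. Hence $\{\hat x:x\in\cC\}$ is compact and open in the new set of equilibria. We clear denominators as before.
\end{proof}

Together with Proposition \ref{prop:necessary}, this gives the characterization.

\begin{theorem}\label{thm:main}
For a topological space $T$, the following are equivalent.
\begin{enumerate}[(i)]
\item $T$ is homeomorphic to a connected finite polyhedron.
\item $T$ is homeomorphic to a connected component of the equilibria of a Chinese auction with given continuous budgets, strictly positive valuations, and no auctioneer tickets.
\item The same holds for an auction with a strictly positive auctioneer ticket in every basket.
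\end{enumerate}
In (ii) and (iii) all data can be taken to be integers, and the payoff vectors of the component also form a set homeomorphic to $T$.
\end{theorem}
\begin{proof}
Proposition \ref{prop:necessary} shows that (ii) and (iii) each imply (i). It also shows that the payoff map, which is continuous on the compact component, is injective. Conversely, let $\mathcal{K}$ be a connected simplicial complex with vertices $1,\dots,r$, and put
\[
\Phi(t)=\Big(\sum_{k=1}^rt_k-1\Big)^2+\sum_{S}\ \prod_{k\in S}t_k ,
\]
where $S$ ranges over the nonempty sets of vertices that are not faces of $\mathcal{K}$. Then $V$ is the geometric realization of $\mathcal{K}$. The set $\cC$ of Theorem \ref{thm:with} or \ref{thm:without} is connected, open and closed, so it is a component.
\end{proof}

The equilibrium given in \cite{BFLM} for symmetric valuations is a rational function of the data. No formula in radicals can describe all isolated equilibria for asymmetric valuations, as the next corollary shows when $\alpha$ is the real root of $t^5-t-1$.

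\begin{corollary}
For every real algebraic number $\alpha$ there is a Chinese auction with strictly positive integer valuations and budgets that has an isolated equilibrium whose bids generate a field containing $\alpha$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:without} to the minimal polynomial of $|\alpha|$. The set $V$ is finite and contains $|\alpha|$. By \eqref{eq:foc}, the multipliers of an equilibrium lie in the field generated by its bids.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:functions}]
Let $E_k$ be the space of polynomials in $\theta$ of degree at most $2k$. The degree of a rational function is the degree of its numerator minus that of its denominator.

\emph{The set $P$.} Identify the quadratic $1+\alpha\theta+\beta\theta^2$ with the point $(\alpha,\beta)$ of the plane, and let $\Omega$ be a small closed disc centered at $(0,1)$. The quadratics in $\Omega$ have no real roots, and distinct ones are coprime. We choose a finite set $P$ of rational points of $\Omega$ such that:
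\begin{itemize}
\item $P$ contains three progressions $\ell_0-h,\ \ell_0,\ \ell_0+h$, in which $h$ is a nonzero multiple of $\theta$, of $\theta^2$, and of $\theta+\theta^2$, respectively;
\item no four points of $P$ are collinear, and no seven lie on a conic;
\item $P$ is as dense in $\Omega$ as the arguments below require.
\end{itemize}
To do so, place the progressions so that the line of each misses the points of the other two. The second condition then holds for these nine points. (Any seven of them include a whole progression, and the other four are neither on its line nor collinear.) Add further points one at a time, avoiding the finitely many lines through two earlier points and conics through five.

Any seven members of $P$ span $E_1$. Their squares span $E_2$, because no nonzero quadratic form on $E_1$ vanishes at all seven. By taking one factor from each of $e$ disjoint groups of seven, we obtain:
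\begin{quote}
$(*)$ Among any $7e$ members of $P$, the products of $e$ distinct members span $E_e$, and the squares of these products span $E_{2e}$.
\end{quote}
Let $\cP_k$ be the set of products of $k$ distinct members of $P$, and let $D$ be the product of all members.

By density we can choose $\Pi\in\cP_{36}$, with no factor in the first progression, whose factors lie in the interiors of $36$ triangles with disjoint vertex sets in $P$. The products of one vertex from each triangle span $E_{36}$, and $\Pi$ is a combination of all of them with strictly positive coefficients. Therefore
\begin{equation}\label{eq:cone}
\mathrm{cone}(\cP_{36})+\Q\,\Pi=E_{36}.
\end{equation}

\emph{Cancellation at a pole.} Fix $\ell\in P$, and let $z$ be its root near $\sqrt{-1}$. If $\ell'-\ell$ has coordinates $(\alpha,\beta)\neq(0,0)$, then $\ell'(z)=z(\alpha+\beta z)$. For small $\Omega$, the argument of $\ell'(z)$ is thus within $1^\circ$ of $90^\circ$ plus the angle of the vector $(\alpha,\beta)$.

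Consider the three sectors with apex $\ell$ and half-width $5^\circ$ whose axes make angles $-60^\circ$, $0^\circ$, $60^\circ$ with the direction from $\ell$ to the center of $\Omega$. (If $\ell$ is the center, use any direction.) Each sector meets $\Omega$ in a set containing a disc whose radius is bounded below independently of $\ell$. By density, $P\setminus\{\ell\}$ contains $42$ disjoint noncollinear triples $T_1,\dots,T_{42}$, each with one point in each sector.

If $\ell',\ell''$ lie in the same sector, then the argument of $\ell'(z)\ell''(z)$ is within $12^\circ$ of a direction that depends only on the sector. These three directions are $120^\circ$ apart. So any three such products, one from each sector, have $0$ in the interior of their convex hull.

We can therefore choose random elements $\ell_t\in T_t$ as follows:
\begin{itemize}
\item for $t=1,\dots,12$, so that $\E[\ell_t(z)^2]=0$;
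\item for $t=13,15,17,19$, the pair $(\ell_t,\ell_{t+1})$ jointly, so that $\E[\ell_t(z)\ell_{t+1}(z)]=0$;
\item for $t=21,\dots,42$, uniformly.
\end{itemize}
These choices are independent, and each has full support. Each condition says that $\ell$ divides an expected polynomial. This is a rational linear condition, so the probabilities can be taken rational.

Put $R_\ell=\ell_1\cdots\ell_{42}$ and $Q_\ell=\ell_1\cdots\ell_{38}$. The values of $R_\ell$ span $E_{42}$, and those of $Q_\ell$ span $E_{38}$. By independence,
\begin{equation}\label{eq:divide}
\ell^{12}\mid\E[R_\ell^2],\qquad \ell^4\mid\E[R_\ell],\qquad \ell^4\mid\E[Q_\ell].
\end{equation}

\emph{The sets and spaces.} Let $\cX_0=\{R/\Pi:R\in\cP_{36}\}$. Let $\cX$ consist of $\cX_0$ and all values of $Q_\ell/(\Pi\ell^2)$ for $\ell\in P$. Let $\cY_\ell$ be the set of values of $R_\ell/(\Pi\ell^6)$, with the distribution just defined. Let $\Lambda$ be the span of $1/X$ and $1/X^2$ over $X\in\cX_0$, and let $\Lambda_\ell$ be the span of $1/Y$ and $1/Y^2$ over $Y\in\cY_\ell$.

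Let $G$, $G_\ell$ and $F$ be the spaces of functions $f$ such that $\Pi f$ has degree at most $72$ and denominator dividing $D^2$, $D^2\ell^4$ and $D^6$, respectively. By partial fractions,
\[
G=\sum_{\ell\in P}\frac{E_{38}}{\Pi\ell^2},\qquad G_\ell=G+\frac{E_{42}}{\Pi\ell^6},\qquad F=\sum_{\ell\in P}\frac{E_{42}}{\Pi\ell^6}.
\]

\emph{Parts (a) and (f).} Let $1\le e\le6$ and $R\in\cP_{36+e}$. As $36+e\ge7e$, we can apply $(*)$ to the factors of $R$, which gives
\[
\Pi E_e/R\subseteq\Lambda\qquad\text{and}\qquad\Pi^2E_{2e}/R^2\subseteq\Lambda .
\]
The cases $e=2$ and $e=6$ prove (a) and $\Lambda_\ell\subseteq\Lambda$. For (f), take $y=h/\ell_0$ from the first progression. Apply the case $e=1$ with $R=\Pi\ell_0$ and with $R=\Pi(\ell_0+h)$.

\emph{Part (b).} By \eqref{eq:cone}, $\mathrm{cone}(\cX)+\Q$ contains $E_{36}/\Pi$. By \eqref{eq:divide} it therefore contains the negative of $\E[Q_\ell]/(\Pi\ell^2)$. The distribution has full support, so it contains the negative of every value of $Q_\ell/(\Pi\ell^2)$. Thus it equals the span of $\cX$, which is $G$. Since $\E_\ell[Y]\in G$ by \eqref{eq:divide}, the same argument applies to $G_\ell$. The statement about $F$ follows from the formula above.

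\emph{Parts (c) and (d).} For $f\in\Lambda$, the function $f/\Pi$ has degree at most $-72$ and denominator dividing $D^2$. For $f\in\Lambda_\ell$, its numerator in lowest terms is moreover divisible by $\ell^6$. For any $X$ in $\cX$ or $\cY_\ell$, the function $\Pi X$ has degree $72$, and
\[
\Pi\cdot fX^2=(f/\Pi)\,(\Pi X)^2 .
\]
So this function has degree at most $72$. If $X\in\cX$, the denominator of $(\Pi X)^2$ divides $D^4$, and $fX^2\in F$. If $X\in\cY_\ell$, that denominator is $\ell^{12}$, and $fX^2\in G_\ell$ for $f\in\Lambda_\ell$. Finally, $\E_\ell[(\Pi Y)^2]$ is a polynomial by \eqref{eq:divide}, so $f\,\E_\ell[Y^2]\in G$ for every $f\in\Lambda$.

\emph{Part (e).} By the second hypothesis, $\psi(R)=\varphi(\Pi/R)$ for $R\in\cP_{36}$ extends to a linear functional on $E_{36}$, and $\psi(\Pi)=0$. Take one of the three progressions, and a product $U\in\cP_{34}$ with no factor in it. Apply $\varphi$ to the identity
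\[
\frac{\Pi}{U\ell_0(\ell_0+h)}+\frac{\Pi}{U\ell_0(\ell_0-h)}-\frac{2\,\Pi}{U(\ell_0+h)(\ell_0-h)}=0 .
\]
This gives
\[
0=\psi\big(U\ell_0(\ell_0+h)+U\ell_0(\ell_0-h)-2U(\ell_0^2-h^2)\big)=2\psi(Uh^2).
\]
By $(*)$ these products $U$ span $E_{34}$, and the three squares $h^2$ span $\theta^2E_1$. So $\psi$ vanishes on all multiples of $\theta^2$ in $E_{36}$. Since also $\psi(\Pi)=0$, there is a constant $\kappa$ with $\psi(R)=\kappa\,(\Pi'(0)-R'(0))$ for all $R\in\cP_{36}$. That is, $\varphi(L)=\kappa L'(0)$ for every $L=1/X$ with $X\in\cX_0$. The first hypothesis then gives $\varphi(L^2)=2\kappa L'(0)=\kappa\,(L^2)'(0)$. These functions span $\Lambda$, which proves (e).
\end{proof}

\end{document}
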